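# Hopping Between Detectors: The Exponential Cost Of A Minimum Residual In Traffic Cyberattack Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Attacks on a ramp meter can be monitored under an unknown traffic mode by running one detector per mode and taking the smallest output as the residual. An adversary, however, may hide behind a different detector at each instant. In this work, we determine the cost of such hopping for the linearized congested Aw–Rascle–Zhang model under square-integrable attacks. Consider stable detectors, a stable traffic loop, boundary reflection coefficients below one, and rationally independent travel times. For any detector gains, the energy sensitivity is at most a constant times $\prod_j(1-\rho_j^2)_+$, where $\rho_j$ ranges over the high-frequency loop gains of the mismatched modes. For modes close to a stable mode with $\rho<1$, explicit gains attain this bound up to a factor independent of the number of detectors. For the same modes and gains, filtering the squared outputs before taking the minimum gives a sensitivity independent of that number. The lower bound for the unfiltered bank rests on a new convolution inequality, whose constant $1/8$ is asymptotically attained by attacks built from critical branching processes.

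## 1 Introduction

Weather, demand, and driver behavior change the fundamental diagram of a freeway. A supervisory controller responds by switching the ramp meter between modes, and its commands can be forged. A detector of such forgeries must also tolerate uncertainty about the traffic mode.

Ghosh and Roy [1] address this with $m$ boundary observers, one for each admissible mode. They fuse the outputs $\zeta^j$ into the residual

$$r(t)=\min_j|\zeta^j(t)|. \tag{1}$$

Adding a detector can only reduce false alarms, so it is tempting to cover the uncertain driving patterns finely. We ask how much sensitivity each added detector costs.

### 1.1 Related works

Theorem 1 of [1] gives a sufficient matrix inequality $\Lambda_2^j\le0$ for sensitivity. As printed, it cannot hold, because its diagonal entry $\Upsilon_{17}$ is positive. The proof also passes from lower bounds on each $\int|\zeta^j|^2$ to a lower bound on $\int\min_j|\zeta^j|^2$. The loss in this passage is our subject. Finite-dimensional filter banks under attack are studied in [2], and stealthy attacks on uncertain plants in [3].

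A hopping attack obeys a difference equation with switching delays. Chitour, Mazanti, and Sigalotti [4] characterize the exponential stability of such equations through sums over lattice paths. Mazanti and Mesquita [5] give $L^p$ stability conditions for time-dependent delays. Here we need the size of the $L^2$ gain as a function of the number of delays.

The problem is also a continuous form of frame weaving [6]. The usual perturbation argument (see [7] for pairs) gives the constant $\big(1-(\sum_j\rho_j^2)^{1/2}\big)_+^2$, which vanishes once $\sum_j\rho_j^2\ge1$.

Our proof combines Harris's inequality [8], Lyons's capacity bound for percolation on trees in Marchal's form [9, 10], Maz'ya's strong capacitary inequality [11, 12], and Calderón's transference [13]. We prove the versions that we need, except for Harris's inequality.

### 1.2 Research gap and contribution

To our knowledge, the dependence of sensitivity on the size of a bank fused by (1) has not been determined. The contributions of this work are as follows.

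1. For generic modes, we prove an exponential upper bound on sensitivity that no stable choice of detector gains avoids (Theorem 1).
2. For modes near a stable mode with loop gain below one, we match this bound. We then remove the dependence on $m$ by filtering (Theorem 2).
3. We prove the underlying inequality for arbitrary convolutions of total variation below one, with an asymptotically sharp constant (Theorem 3).
4. We obtain zero sensitivity for almost all parameters near those simulated in [1]. For finely scheduled controllers, we obtain a polynomial loss from forged commands alone.

Section 2 describes the framework, Section 3 states the results, and Section 4 gives two case studies. Section 5 concludes.

**Notations:** $\|f\|$ is the $L^2$ norm in time, and $z^t$ is the unit mass at $t$, which acts as a delay. Products of measures and signals are convolutions. The algebra $\mathcal A$ consists of finite measures on $[0,\infty)$ that are an atomic part plus an $L^1$ density. An element is *stable* if it is invertible in $\mathcal A$. For $\nu\in\mathcal A$, we write $\|\nu\|_1$ for its total variation, $\nu^\circ$ for its atomic part, $\nu[t]$ for its mass at $t$, and $\|\nu\|_{\ell^2}^2=\sum_t\nu[t]^2$. The map $\nu\mapsto\nu^\circ$ is multiplicative. For a multi-index $n$, we write $\rho^n=\prod_j\rho_j^{n_j}$ and $|n|=\sum_jn_j$. The set $\mathbb N$ contains $0$.

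## 2 Problem Framework

### 2.1 Traffic model and detector bank under cyberattack

Consider a segment of length $L$ with relaxation time $\tau$. Mode $j$ has flux set point $q_j$ and parameters $\theta_j=(v_j,h_j)\in(0,\infty)^2$. Its wave speeds are $v_j$ and $-v_jh_j$. Omitting the mode index, define

$$d=\frac Lv,\quad T=\frac{1+h}{h}d,\quad l=e^{-d/\tau},\quad b=hl,\quad c=(1+h)l,\quad a=\frac{h}{\tau(1+h)},$$

and $\beta(x)=-\tau^{-1}e^{-x/(\tau v)}$. Here $d$ and $T$ are the one-way and round-trip travel times, and $b$ is the reflection coefficient.

The true mode $\alpha$ is constant, and the correct controller has gain $k$. Following [1, 14], the linearized traffic under an attack $\delta$ obeys

$$\begin{aligned}
&W_t=-v_\alpha W_x,\qquad V_t=v_\alpha h_\alpha V_x+\beta_\alpha W,\\
&W(0,t)=-h_\alpha V(0,t)+U+\delta,\qquad V(L,t)=l_\alpha W(L,t),\\
&y=c_\alpha W(L,t),\qquad U=ky.
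\end{aligned}\tag{2}$$

The $j$th detector of [1] has bounded gains $k_1^j(x)$, $k_2^j(x)$ and a constant gain $k_3^j$:

$$\begin{aligned}
&\hat W_t=-v_j\hat W_x+k_1^j\zeta^j,\qquad \hat V_t=v_jh_j\hat V_x+\beta_j\hat W+k_2^j\zeta^j,\\
&\hat W(0,t)=-h_j\hat V(0,t)+U,\qquad \hat V(L,t)=l_j\hat W(L,t)+k_3^j\zeta^j,\\
&\zeta^j=y-c_j\hat W(L,t).
\end{aligned}\tag{3}$$

Since $\alpha$ is unknown, we center the measurement of each detector at its own set point. Every mode has unit static gain from inflow to outflow, so all detector outputs vanish at the nominal equilibrium. The signals in (2)–(3) are deviations from that equilibrium and vanish for $t<0$.

As in the sensitivity criterion of [1], there is no noise and $\delta$ is an arbitrary time function. The *sensitivity* is

$$\Upsilon=\inf_{0\ne\delta\in L^2}\frac{\|r\|^2}{\|\delta\|^2}. \tag{4}$$

The fixed additive slack allowed in [1] does not change this constant, because attacks can be rescaled.

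### 2.2 Hopping attacks and their impact

Suppose for illustration that $\zeta^j(t)=y(t)-\rho y(t-d_j)$. Let $y$ have a short pulse of height $\rho^{|n|}$ at each time $\sum_jn_jd_j$, $n\in\mathbb N^m$, and suppose these times are distinct. Detector $j$ predicts exactly every pulse with $n_j\ge1$. Hence the residual sees only the first pulse, which carries a fraction $(1-\rho^2)^m$ of the energy. The delays may be arbitrarily close to one another.

## 3 Sensitivity Of The Detection Scheme

### 3.1 Detector dynamics in input–output form

Let $D_j$ have density $a_je^{-a_js}\mathbf 1_{[0,T_j]}(s)$, and set

$$P_j=1+b_jz^{T_j}-kc_jz^{d_j}-D_j,\qquad \rho_j=\frac{|k|c_j}{1-b_j}.$$

For $b_j<1$, the number $\rho_j$ is the upper limit at high frequency of the loop gain of mode $j$ under the active controller.

**Lemma 1.** *For any gains there are $\Delta_j\in\mathcal A$ such that*

$$P_\alpha y=c_\alpha z^{d_\alpha}\delta,\qquad \Delta_j\zeta^j=P_jy,\qquad \Delta_j^\circ=1+g_jz^{T_j}, \tag{5}$$

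*where $g_j=b_j-h_jc_jk_3^j$. Moreover, $\Delta_j=\Delta_j^\circ$ for the backstepping gains*

$$k_1^j=\frac{a_j}{c_j},\qquad k_2^j(x)=-\frac{a_j}{h_jc_j}e^{-x/(\tau v_j)}. \tag{6}$$

The gains (6) decouple the error dynamics, as intended in [1], but differ from the formulas printed there. With (6) and $k_3^\alpha=l_\alpha/c_\alpha$, the matched detector gives $\zeta^\alpha(t)=c_\alpha\delta(t-d_\alpha)$. On its own, it therefore has sensitivity $c_\alpha^2$.

### 3.2 A limit for all detector gains

**Assumption 1.** For every $j$, we have $b_j<1$ and $\Delta_j$ is stable.

**Assumption 2.** The times $d_1,T_1,\dots,d_m,T_m$ are linearly independent over $\mathbb Q$.

Assumption 2 holds for almost every $(\theta_1,\dots,\theta_m)$.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

*(i) If $P_\alpha$ is stable, then*

$$\Upsilon\le c_\alpha^2\prod_{j\ne\alpha}(1-\rho_j^2)_+ . \tag{7}$$

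*(ii) If $\rho_j\ge1$ for some $j\neq\alpha$, then $\Upsilon=0$, whether or not $P_\alpha$ is stable.*

### 3.3 Design of detector gains and residual

Besides (1), we consider the filtered residual

$$r_\lambda(t)=\min_j\Big(\lambda\int_0^te^{-\lambda(t-s)}\zeta^j(s)^2\,ds\Big)^{1/2},\qquad\lambda>0.$$

These filters are the monitoring signals of supervisory control [15]. Since $\|r_\lambda\|\le\|\zeta^\alpha\|$, any $L^2$ robustness bound for the matched detector also holds for $r_\lambda$.

**Theorem 2.** *Fix $k$ and a parameter $\theta_0$ with $b_0<1$, $\rho_0<1$, and $P_0$ stable. There are a neighborhood $\Theta$ of $\theta_0$ and a constant $C$ with the following property. Take any $m$, any modes $\theta_1,\dots,\theta_m\in\Theta$, and the gains (6) with $k_3^j=0$. Then for every true mode $\alpha$, the element $P_\alpha$ is stable, and*

$$\Upsilon\ge\frac1C\prod_{j\ne\alpha}(1-\rho_j^2),\qquad\qquad
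\|r_\lambda\|^2\ge\frac{\|\delta\|^2}{C(1+\lambda)}\quad\text{for all }\delta\in L^2. \tag{8}$$

Thus, for generic modes in $\Theta$, the best sensitivity of (1) over all stable gains equals $\prod_{j\ne\alpha}(1-\rho_j^2)$ up to factors independent of $m$.

### 3.4 A sharp inequality for the minimum

**Theorem 3.** *Let $A_1,\dots,A_m$ be finite signed measures on $\mathbb R$ with total variations $\rho_j<1$, and let $\bar\rho=\max_j\rho_j$.*

*(i) Every $y\in L^2(\mathbb R)$ satisfies*

$$\int\min_j|y-A_jy|^2\,dt\ \ge\ \gamma\,\|y\|^2,\qquad \gamma=\frac{1-\bar\rho^2}{8}\prod_{j=1}^m(1-\rho_j^2). \tag{9}$$

*More generally, put $Mu=\max_j|A_j|u$. If $u,f\in L^2$ are nonnegative and $u\le f+Mu$, then $\gamma\|u\|^2\le\|f\|^2$.*

*(ii) Let $A_j=\rho_jz^{d_j}$ with rationally independent $d_j>0$, and let $\gamma_m$ be the best constant in (9). Then $\gamma_m\le\prod_j(1-\rho_j^2)$. If all $\rho_j$ equal a fixed $\rho\in(0,1)$, then*

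$$\gamma_m=\Big(\frac18+o(1)\Big)(1-\rho^2)^{m+1}\qquad(m\to\infty).$$

In particular, let $d(t)$ switch arbitrarily among $m$ rationally independent delays in $y(t)=\rho y(t-d(t))+f(t)$. The worst-case $L^2$ gain from $f$ to $y$ is then asymptotic to $\sqrt8\,(1-\rho^2)^{-(m+1)/2}$.

All proofs are given in the appendix.

## 4 Case Studies

### 4.1 Case study I: the three modes of Ghosh and Roy

The simulations of [1] use $L=1000$ m, $\tau=60$ s, speeds $v=6,7,8$ m/s, and free-flow speeds $v_f=25,30,35$ m/s. Their density and pressure law give $h=(0.75v_f-v)/v$, so $b\approx0.13,\,0.20,\,0.28$. The loop gains are as follows.

| True mode $\alpha$ | $\lvert k\rvert$ | $\rho_1$ | $\rho_2$ | $\rho_3$ |
|---|---|---|---|---|
| 1 (rainy) | 1.8 | 0.40 | 0.67 | **1.03** |
| 2 (light) | 2.4 | 0.54 | 0.90 | **1.37** |
| 3 (heavy) | 3.5 | 0.78 | **1.31** | 2.00 |

Each row has a mismatched mode with $\rho_j>1$. By Theorem 1(ii), almost all nearby parameters give $\Upsilon=0$ in all three modes, for any stable detectors. This is compatible with the two detections reported in [1], where the attacks were not designed against the bank.

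### 4.2 Case study II: forged commands only

An adversary who can only forge the command is restricted at each time to the values

$$\delta(t)=k^i\big(y(t)+q_\alpha-q_i\big)-ky(t),\qquad i\in\{1,\dots,m\}, \tag{10}$$

where $k^i$ is the gain of controller $i$. Refining the modes also enlarges this set of values.

**Corollary 1.** *Fix a true mode with $P_\alpha$ stable and $k\ne0$. Fix a compact parameter set on which $b<1$, a compact interval $Q$ with $q_\alpha$ in its interior, and a Lipschitz gain schedule $\mathsf k$ on $Q$ with $\mathsf k(q_\alpha)=k$. Consider banks with modes in this set that satisfy Assumption 2 and use the gains (6) with $k_3^j=0$. Suppose the set points form an $\eta$-dense subset of $Q$ and $k^i=\mathsf k(q_i)$.*

*For every $\epsilon>0$ and all sufficiently small $\eta$, some piecewise constant forged command, with no dwell-time restriction, produces $\delta\neq0$ with*

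$$\|r\|^2\le C_\epsilon\,\eta^{2-\epsilon}\|\delta\|^2 .$$

For evenly spread set points, this ratio is $O(m^{-2+\epsilon})$.

## 5 Conclusion

Each mismatched detector multiplies the upper bound (7) by $(1-\rho_j^2)_+$. For nearby modes this loss is exact up to a constant, and filtering before the minimum removes its dependence on $m$.

The results concern the linearized model with a constant true mode, and the lower bounds (8) are local in the mode parameters. The exponential upper bound uses arbitrarily short pulses of freely chosen heights. For forged commands alone, we proved only a polynomial upper bound.

## Appendix

Symbols introduced within a proof are local to it.

### Proof of Lemma 1

Omit the index $j$ and treat $y$ and $U$ as arbitrary inputs of (3). Put $w=\hat W(0,\cdot)$ and $H=1+bz^T-D$. Write $\simeq$ for equality up to the convolution of $\zeta$ with a bounded, compactly supported density. Integration along characteristics gives

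$$\hat W(L,\cdot)\simeq z^dw,\qquad -h\hat V(0,\cdot)\simeq(D-bz^T)w-hk_3z^{T-d}\zeta .$$

Here $Dw$ arises from $-v^{-1}\int_0^L\beta(x)\,w\big(t-\tfrac{x(1+h)}{vh}\big)\,dx$.

The inlet condition gives $Hw\simeq U-hk_3z^{T-d}\zeta$. Since $y=\zeta+c\hat W(L,\cdot)$, we obtain $Hy-cz^dU=\Delta\zeta$ with $\Delta^\circ=1+gz^T$. The same computation without injection gives $H_\alpha y=c_\alpha z^{d_\alpha}(U+\delta)$. Setting $U=ky$ proves (5).

To identify $\Delta$ for the gains (6), take $y=0$ and substitute

$$\hat W=\phi+\frac av\int_x^L\phi,\qquad \hat V=\psi-\frac a{vh}e^{-x/(\tau v)}\int_x^L\phi .$$

Differentiation shows that (3) holds when

$$\phi_t=-v\phi_x,\quad \psi_t=vh\psi_x,\quad \phi(0)=-h\psi(0)+U,\quad \psi(L)=(l-ck_3)\phi(L),$$

with $\zeta=-c\phi(L)$. Hence $(1+gz^T)\zeta=-cz^dU$ for every $U$, so $\Delta=1+gz^T$. ∎

### Proof of Theorem 1

**Step I: short pulses.** Let $\chi_\varepsilon=\varepsilon^{-1/2}\mathbf 1_{[0,\varepsilon]}$. For $\nu_1,\dots,\nu_m\in\mathcal A$,

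$$\lim_{\varepsilon\to0}\big\|\min_j|\nu_j\chi_\varepsilon|\big\|^2=\sum_t\min_j\nu_j[t]^2. \tag{11}$$

Indeed, the square roots of both expressions are Lipschitz in total variation, uniformly in $\varepsilon$. We may therefore assume finitely many atoms and densities in $L^2$. A density $f$ contributes at most $\varepsilon^{1/2}\|f\|$, and the remaining pulses are eventually disjoint.

**Step II: the attack.** Let $J=\{j:j\ne\alpha\}$ and $s_j=kc_j/(1-b_j)$, so that $|s_j|=\rho_j$. Fix a nonempty finite downward closed set $I\subset\mathbb N^J$ and an integer $K\geq1$. Define

$$w=\sum_{n\in I}s^nz^{n\cdot d},\qquad u=\prod_{j\in J}\Big(K^{-1/2}\sum_{i=0}^{K-1}(-z^{T_j})^i\Big).$$

By Assumption 2, $\|u\|_{\ell^2}=1$ and $\|(1+z^{T_j})u\|_{\ell^2}^2=2/K$ for $j\in J$.

Put $\omega=P_\alpha^{-1}\Delta_\alpha^\circ$ in case (i), and $\omega=1$ in case (ii). Take $\delta=P_\alpha\omega uw\chi_\varepsilon$. By (5),

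$$\zeta^j=c_\alpha z^{d_\alpha}\nu_j\chi_\varepsilon,\qquad \nu_j=\Delta_j^{-1}P_j\,\omega uw .$$

The causal inverses of $P_\alpha^\circ$ and $\Delta_j^\circ$ are given by their locally finite Neumann series. Thus $\omega^\circ$ is supported on $\mathbb Nd_\alpha+\mathbb NT_\alpha$, and $(\Delta_j^{-1})^\circ$ on $\mathbb NT_j$.

Every atom under consideration sits at a unique integer combination $t$ of the travel times. Let $n(t)\in\mathbb N^J$ list its coefficients of $d_j$, $j\in J$. Convolution with $\omega^\circ$, $u$, $P_\alpha^\circ$, or $(\Delta_j^{-1})^\circ$ does not change $n(t)$.

**Step III: choice of detector.** For $j\in J$,

$$P_j^\circ=(1-b_j)(1-s_jz^{d_j})+b_j(1+z^{T_j}). \tag{12}$$

Suppose $n(t)\in I\setminus\{0\}$, and choose a detector $j$ with $n_j(t)\ge1$. Since $I$ is downward closed, $(1-s_jz^{d_j})w$ has no atom with index $n(t)$. Only the second term of (12) then contributes to $\nu_j[t]$. By Young's inequality, all such times together contribute $O(1/K)$ to (11).

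At all other times, choose detector $\alpha$. The measure $\nu_\alpha$ has no atoms with $n(t)\notin I$. Its atoms with $n(t)=0$ contribute $\|\Delta_\alpha^{-1}P_\alpha\omega\|_{\ell^2}^2$.

**Step IV: the ratio.** By (11) and Assumption 2,

$$\lim_{\varepsilon\to0}\|\delta\|^2=\|P_\alpha\omega\|_{\ell^2}^2\sum_{n\in I}\rho^{2n}.$$

Letting $\varepsilon\to0$ and then $K\to\infty$ gives

$$\Upsilon\le c_\alpha^2\,\frac{\|\Delta_\alpha^{-1}P_\alpha\omega\|_{\ell^2}^2}{\|P_\alpha\omega\|_{\ell^2}^2}\Big(\sum_{n\in I}\rho^{2n}\Big)^{-1}. \tag{13}$$

The middle factor is finite and independent of $I$. In case (i) it equals $1/(1+g_\alpha^2)\le1$. Letting $I$ increase to $\mathbb N^J$ proves both claims. ∎

### Proof of Theorem 3

We may assume that all $\rho_j>0$. Put $p_j=\rho_j^2$ and $\xi=1-\bar\rho^2$. Let $G\in\mathbb N^m$ have independent geometric coordinates, with $\mathbb P(G\ge n)=p^n$.

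A *lattice tree* is a finite tree $\mathcal T\subset\mathbb N^m$, rooted at $0$, in which each child of a vertex $u$ has the form $u+e_j$. Given weights $R\ge0$ on $\mathcal T$, let $Y(u)$ be their sum along the path from $0$ to $u$, including both ends. Define

$$\mathcal E(R)=\sum_{u\in\mathcal T}p^uR(u)^2,\qquad Y_*=\max\{Y(u):u\in\mathcal T,\ u\le G\}.$$

**Step I: a capacity bound.** Suppose the path sums of $f\ge0$ are at least one on a nonempty set $S\subset\mathcal T$. We claim that

$$\mathbb P(\exists u\in S:u\le G)\le\frac2\xi\,\mathcal E(f). \tag{14}$$

Delete the descendants of vertices of $S$, and then the branches not meeting $S$. The event is unchanged, and $S$ becomes the set of leaves.

Let $\pi_u$ be the probability, given $G\ge u$, that some leaf $w$ of the subtree at $u$ satisfies $w\le G$. Put $x_u=-\log(1-\pi_u)$. For a child $u'=u+e_j$, write $p(u')=p_j$. Set $C_u=\infty$ at leaves, and otherwise

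$$C_u=\sum_{u'\text{ child of }u}\frac{p(u')}{1+1/C_{u'}}.$$

The series and parallel laws for conductances give $\mathcal E(f)\ge(1+1/C_0)^{-1}$.

Given $G\ge u$, the vector $G-u$ has the law of $G$. Harris's inequality states that decreasing events are positively correlated under a product measure. Hence $1-\pi_u\ge\prod_{u'}(1-p(u')\pi_{u'})$, that is,

$$x_u\le\sum_{u'}\tilde x_{u'},\qquad \tilde x_{u'}=-\log\big(1-p(u')\pi_{u'}\big).$$

Consider the function

$$\varphi(\pi)=\frac{\pi}{-\log(1-\pi)}=\int_0^1(1-\pi)^s\,ds .$$

It satisfies $\varphi(0)=1$, $\varphi(1)=0$, and $\varphi'\le\varphi'(0)=-\tfrac12$. Dropping the index $u'$, we obtain

$$\frac p{\tilde x}=\frac1x+\frac{\varphi(p\pi)-\varphi(\pi)}{\pi}\ \ge\ \frac1x+\frac\xi2 . \tag{15}$$

If $x_{u'}\le2C_{u'}/\xi$, then (15) gives $\tilde x_{u'}\le(2/\xi)\,p(u')/(1+1/C_{u'})$. By induction from the leaves, $x_u\le2C_u/\xi$ for every $u$. Finally, $\varphi(\pi_0)\le1-\pi_0/2$ gives

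$$\frac1{\pi_0}\ge\frac1{x_0}+\frac12\ge\frac\xi2\Big(1+\frac1{C_0}\Big),$$

which proves (14).

**Step II: a maximal inequality.** We claim that

$$\mathbb E\,Y_*^2\le\frac8\xi\,\mathcal E(R). \tag{16}$$

Let $J_u=(Y(u)-R(u),Y(u)]$. For $0<t\le\max Y$, define

$$F(t)=\sum_up^uR(u)\mathbf 1_{J_u}(t)>0,\qquad \Psi(t)=\int_0^t\frac{ds}{F(s)}.$$

Then $\int F=\mathcal E(R)$. The weights $f(u)=\Psi(t)^{-1}\int_{J_u\cap(0,t]}F^{-1}$ have path sums equal to one on $\{Y\ge t\}$. By Cauchy–Schwarz,

$$\mathcal E(f)\le\Psi(t)^{-2}\sum_up^uR(u)\int_{J_u\cap(0,t]}F^{-2}=\frac1{\Psi(t)}.$$

Thus (14) gives $\mathbb P(Y_*\ge t)\le2/(\xi\Psi(t))$. Cauchy–Schwarz also gives $t^4/4\le\Psi(t)\int_0^ts^2F(s)\,ds$. Consequently,

$$\mathbb E\,Y_*^2\le\frac2\xi\int_0^{\max Y}\frac8{t^3}\int_0^ts^2F(s)\,ds\,dt\le\frac8\xi\int F,$$

which is (16).

Now let $f\ge0$ be given on the box $\mathcal B=\{0,\dots,B\}^m$, and define

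$$y(n)=f(n)+\max_{j:\,n_j\ge1}\rho_j\,y(n-e_j), \tag{17}$$

where an empty maximum is zero. Joining each $n\neq0$ to a maximizing predecessor makes $\mathcal B$ a lattice tree. For $R(n)=\rho^{-n}f(n)$, we have $Y(n)=\rho^{-n}y(n)$. Since $\mathbb P(G=n)=p^n\prod_j(1-p_j)$, inequality (16) yields

$$\sum_{\mathcal B}y(n)^2\le\frac{\mathbb E\,Y_*^2}{\prod_j(1-p_j)}\le\frac1\gamma\sum_{\mathcal B}f(n)^2. \tag{18}$$

**Step III: transference.** Fix a nonnegative $f\in L^2(\mathbb R)$. Set $\Phi_0=f$ and $\Phi_{K+1}=f+M\Phi_K$. Let $X_{j,i}$ be independent random variables with laws $|A_j|/\rho_j$. For $n\in\mathcal B$, define random functions

$$y_n(t)=f(t)+\max_{j:\,n_j\ge1}\rho_j\,y_{n-e_j}(t-X_{j,n_j}).$$

The function $y_{n-e_j}$ is independent of $X_{j,n_j}$. Therefore $\mathbb Ey_n\ge f+\max_{j:\,n_j\geq1}|A_j|\,\mathbb Ey_{n-e_j}$. By induction on $K$, we get $\mathbb Ey_n\ge\Phi_K$ whenever $\min_jn_j\ge K$.

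Put $S(n)=\sum_j\sum_{i\le n_j}X_{j,i}$. For fixed $t$, the array $y_n(t+S(n))$ satisfies (17) with data $f(t+S(n))$. Apply (18), integrate in $t$, and use Jensen's inequality:

$$(B+1-K)^m\|\Phi_K\|^2\le\sum_{\mathcal B}\mathbb E\|y_n\|^2\le\gamma^{-1}(B+1)^m\|f\|^2 .$$

Letting $B\to\infty$ gives $\gamma\|\Phi_K\|^2\le\|f\|^2$.

Now suppose $0\le u\le f+Mu$. Since $M$ is monotone and subadditive, $u\le\Phi_K+M^{K+1}u$. Since convolutions commute, induction gives

$$M^Ku\le\sum_{|n|=K}|A_1|^{n_1}\cdots|A_m|^{n_m}u.$$

The norm of the right side tends to zero, because $\sum_n\rho^n<\infty$. Hence $\gamma\|u\|^2\le\|f\|^2$. Taking $u=|y|$ and $f=\min_j|y-A_jy|$ gives (9) and completes part (i).

**Step IV: attacks from trees.** Take any finite rooted tree with at most $m$ edges and weights $R\ge0$, not all zero. Assign a different coordinate to each edge, and identify each vertex with the indicator vector of its path. This gives a lattice tree. The vertices $u\le G$ form the root cluster of independent edge percolation.

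Define the finite measure

$$\nu=\sum_{n\in\mathbb N^m}\rho^n\Big(\max_{u\in\mathcal T,\,u\le n}Y(u)\Big)z^{n\cdot d}.$$

Then $\|\nu\|_{\ell^2}^2=\mathbb EY_*^2/\prod_j(1-p_j)$.

If $n\notin\mathcal T$, a maximizing vertex satisfies $u\le n-e_j$ for some $j$. For that $j$, the measure $(1-A_j)\nu$ has no atom at $n\cdot d$. If $n\in\mathcal T$, the coordinate $j$ of its last edge gives the atom $\rho^nR(n)$; at the root, any $j$ does. Applying (11) to $y=\nu\chi_\varepsilon$ yields

$$\gamma_m\le\frac{\mathcal E(R)}{\mathbb E\,Y_*^2}\prod_j(1-p_j). \tag{19}$$

The tree with one vertex gives the first claim of (ii).

**Step V: critical trees.** Let all $p_j=p$, so that $\xi=1-p$. By (9) and (19), it remains to find finite trees for which $\mathbb EY_*^2/\mathcal E(R)\to8/\xi$.

Set $\mu_0=1$, and let $N_i$ be the least integer for which $\mu_i:=pN_i\mu_{i-1}\ge1$. Then $\mu_i<1+p\mu_{i-1}$, so $1\le\mu_i\le1/\xi$. Give every vertex of depth $i-1$ exactly $N_i$ children. Put $\Psi_n=\sum_{i=0}^n1/\mu_i$, which is comparable to $n+1$.

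Let $Q_n$ be the probability that the root cluster reaches depth $n$. We first verify the Kolmogorov-type estimate

$$Q_n\sim\frac2{\xi\Psi_n}. \tag{20}$$

Let $\pi_i$ be the probability that a vertex of depth $i$ is joined to depth $n$ within its subtree, and put $x_i=-\log(1-\pi_i)$. Then $1-\pi_{i-1}=(1-p\pi_i)^{N_i}$. The identity in (15) gives

$$\frac1{\mu_{i-1}x_{i-1}}=\frac1{\mu_ix_i}+\frac{\vartheta(\pi_i)}{\mu_i},\qquad \vartheta(\pi)=\frac{\varphi(p\pi)-\varphi(\pi)}\pi .$$

The function $\vartheta$ is bounded, is at least $\xi/2$, and tends to $\xi/2$ at zero. Since $x_n=\infty$, summation gives $\pi_i\le x_i\le2/(\xi^2(n-i))$ for $i<n$. Summing again gives $1/x_0=\xi\Psi_n/2+o(n)$. As $Q_n=\pi_0\sim x_0$, this proves (20).

Truncate the tree at depth $n$, and set $Y=\sqrt{\Psi_i}$ at depth $i$. Since $\sum_{i\le n}1/(\mu_i\Psi_i)\sim\log n$, we obtain

$$\mathbb E\,Y_*^2=\sum_{i=0}^n\frac{Q_i}{\mu_i}\sim\frac2\xi\log n,\qquad
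\mathcal E(R)=1+\sum_{i=1}^n\mu_i\big(\sqrt{\Psi_i}-\sqrt{\Psi_{i-1}}\big)^2\sim\frac14\log n .$$

The ratio tends to $8/\xi$. ∎

### Proof of Theorem 2

**Step I: separating the relaxation term.** For a parameter $\theta$ near $\theta_0$, put

$$A_\theta=kcz^d(1+bz^T)^{-1},\qquad B_\theta=D(1+bz^T)^{-1}.$$

Then $\|A_j\|_1=\rho_j$, and Lemma 1 gives $\zeta^j=(1-A_j-B_j)y$. Choose $\kappa>0$, $\rho_*<1$, and a compact neighborhood $\Theta$ on which $be^{\kappa T}<1$ and

$$\int e^{\kappa s}\,d|A_\theta|(s)=\frac{|k|ce^{\kappa d}}{1-be^{\kappa T}}\le\rho_* . \tag{21}$$

Define the densities $E=(1-A_0)^{-1}B_0$ and $F_\theta=B_\theta-(1-A_\theta)E$.

The map $\theta\mapsto F_\theta$ is continuous into $L^2(e^{2\kappa s}ds)$. Indeed, $E$ lies in this space by (21), and $D$ depends continuously on $\theta$ there. Translations are strongly continuous, and the geometric series converge uniformly on $\Theta$. Since $F_{\theta_0}=0$, shrinking $\Theta$ makes

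$$\eta=\sup_{\theta\in\Theta}\|e^{\kappa s}F_\theta\|$$

as small as we wish. Next, we have the factorization

$$P_\theta=(1+bz^T)(1-A_\theta)\big(1-E-(1-A_\theta)^{-1}F_\theta\big).$$

At $\theta_0$, it shows that $1-E$ is stable. Since $\|F_\theta\|_1\le\eta/\sqrt{2\kappa}$, every $P_\theta$ is then stable for small $\eta$.

Hence $y\in L^2$ whenever $\delta\in L^2$. Put $\tilde y=(1-E)y$ and $C_0=\|(1-E)^{-1}\|_1$. Using $\|P_\alpha\|_1\le3$, we obtain

$$c_\alpha\|\delta\|\le3\|y\|,\qquad \|y\|\le C_0\|\tilde y\|,\qquad \tilde y=\zeta^j+A_j\tilde y+F_jy\quad\text{for all }j. \tag{22}$$

**Step II: a common inequality.** Let $Nf$ denote either $|f|$ or $\big(\lambda\int_0^te^{-\lambda(t-s)}f(s)^2ds\big)^{1/2}$. In both cases $N$ is subadditive and preserves the $L^2$ norm. Minkowski's inequality gives $N(\nu f)\le|\nu|Nf$. For $u=N\tilde y$, equation (22) and Cauchy–Schwarz yield

$$u\le\min_jN\zeta^j+\eta Z+Mu,\qquad Z(t)^2=\int_0^te^{-2\kappa(t-s)}(Ny)(s)^2\,ds. \tag{23}$$

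Here $\|Z\|=\|y\|/\sqrt{2\kappa}$. The function $e^{\kappa t}Z(t)$ is nondecreasing, so (21) gives $MZ\le\rho_*Z$. Shrink $\Theta$ until

$$\frac{C_0\eta}{(1-\rho_*)\sqrt{2\kappa}}\le\frac12. \tag{24}$$

None of these choices depends on $m$ or $\lambda$.

**Step III: the pointwise residual.** Take $Nf=|f|$. By (23), the function $\tilde u=\big(u-\eta Z/(1-\rho_*)\big)_+$ satisfies $\tilde u\le r+M\tilde u$. Theorem 3(i), (22), and (24) give

$$\|y\|\le C_0\gamma^{-1/2}\|r\|+\tfrac12\|y\|.$$

Therefore

$$\Upsilon\ge\frac{c_\alpha^2\gamma}{36C_0^2}\ge\frac{c_\alpha^2(1-\rho_*^2)^2}{288\,C_0^2}\prod_{j\ne\alpha}(1-\rho_j^2).$$

Since $c_\alpha$ is bounded below on $\Theta$, this is the first bound in (8).

**Step IV: the filtered residual.** Take the second choice of $N$. The function $f=r_\lambda^2$ is locally absolutely continuous, and $f'\ge-\lambda f$ almost everywhere. Define

$$Z_1(t)^2=f(t)+\lambda\int_0^te^{-2\kappa(t-s)}f(s)\,ds .$$

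Then $Z_1\ge r_\lambda$ and $(Z_1^2)'+2\kappa Z_1^2=f'+(2\kappa+\lambda)f\ge0$. Thus $MZ_1\le\rho_*Z_1$.

By (23), the function $\tilde u=\big(u-(Z_1+\eta Z)/(1-\rho_*)\big)_+$ satisfies $\tilde u\le M\tilde u$. It vanishes by Theorem 3(i). Using (22) and (24), we conclude that

$$\|y\|\le\frac{2C_0}{1-\rho_*}\|Z_1\|=\frac{2C_0}{1-\rho_*}\Big(1+\frac\lambda{2\kappa}\Big)^{1/2}\|r_\lambda\|.$$

Together with $c_\alpha\|\delta\|\le3\|y\|$, this gives the second bound in (8). ∎

### Proof of Corollary 1

Fix an integer $N\ge2$. Constants below may depend on $N$ and the fixed data, but not on the bank. The bank has at least a constant times $1/\eta$ modes. For small $\eta$, we may therefore select a sub-bank consisting of $\alpha$ and $m_0=\lceil\eta^{-2/(N+1)}\rceil$ other detectors.

Apply the construction leading to (13) to this sub-bank, with $I=\{n:|n|\le N\}$. The $\rho_j$ are bounded above and away from zero. We obtain a finite train $\delta_*$ of disjoint pulses whose sub-bank residual has norm at most $Cm_0^{-N/2}\|\delta_*\|$. The absolute pulse heights differ by at most a factor $C$.

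At $y=0$, the function $q\mapsto\mathsf k(q)(y+q_\alpha-q)-ky$ takes both signs on $Q$, because $k\ne0$. Hence there is $a_0>0$ such that, for $|y|\le a_0$, the values (10) come within $C\eta$ of every point of $[-a_0,a_0]$. Rescale $\delta_*$ to a fixed maximal height $a_1\le a_0$ with $2a_1c_\alpha\|P_\alpha^{-1}\|_1\le a_0$.

Off the support of $\delta_*$, use the correct command. On the support, forge it so that $|\delta-\delta_*|\le C\eta\le a_1$. This can be done successively on intervals of length $d_\alpha$, since $y(t)$ depends only on $\delta$ up to time $t-d_\alpha$. The bound $|y|\le a_0$ persists by the choice of $a_1$. Since $y$ has one-sided limits, the command can be taken piecewise constant.

It follows that $\|\delta-\delta_*\|\le C\eta\|\delta_*\|$. The maps $\delta\mapsto\zeta^j$ are uniformly bounded on $L^2$, and the full residual is at most that of the sub-bank. Therefore

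$$\|r\|\le C\big(m_0^{-N/2}+m_0^{1/2}\eta\big)\|\delta_*\|\le C\eta^{N/(N+1)}\|\delta\| .$$

Choosing $N$ with $2/(N+1)\le\epsilon$ completes the proof. ∎
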